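# Convergence of Multi-Agent Learning with a Finite Step Size in All 2×n General-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient learners with a constant step size are known to reach a Nash equilibrium only in special games. Song, Wang and Zhang gave guarantees for their algorithm GA-SPP in positive semi-definite games, 2×2 games and a subclass of 2×n games. We show that GA-SPP can cycle in a 2×3 game, and that making its projections lazy removes the obstacle. With an explicit constant step size, the lazy rule converges from every start to a Nash equilibrium of every 2×n game. In nondegenerate games the convergence is geometric; in degenerate games the column agent first discards redundant actions. The rule also converges in a class of m×n games that contains all three earlier classes. The results cover optimistic multiplicative weights, which needs no knowledge of the opponent's gradient.

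## 1 Introduction

In multi-agent learning, each agent adapts to opponents who are adapting too. The basic theoretical question is whether their strategies settle at a Nash equilibrium when the step size is held fixed.

Singh et al. [17] analyzed gradient ascent in 2×2 games, and Zhang and Lesser [21] added policy prediction. Both used infinitesimal steps. Song, Wang and Zhang [18] introduced GA-SPP and gave finite-step guarantees in three classes of games. In each class, the two agents' interaction terms are proportional. For $n\ge3$, their 2×n class has measure zero.

Later work on optimistic and extragradient methods covers zero-sum games [6, 10, 20], variationally stable games [10], strategically zero-sum and potential games [2], and harmonic games [11, 12]. For general bimatrix games, Hadiji and Sachs [8] give local stability criteria; their global theorem concerns zero-sum games. Two further results apply to 2×n games. Berger [4] proved that the empirical averages of fictitious play approach equilibrium in nondegenerate 2×n games. Patris and Panageas [15] compute approximate equilibria of rank-one games with a modified optimistic method that searches over auxiliary zero-sum games. Neither shows that the iterates of a standard constant-step gradient rule converge in 2×n games, and we know of no earlier result that does.

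We study Gradient Ascent with Lazy Policy Prediction (GA-LPP) and make three contributions.

1. GA-LPP converges to a Nash equilibrium in every 2×n game, after redundant columns are removed in the degenerate case (Theorem 3). In nondegenerate games it converges geometrically (Theorem 4).
2. It converges in all *proportional* m×n games, which include the three classes of [18] (Theorem 1), and in generic *locally proportional* games (Theorem 2). A locally proportional game can be competitive in one region of the strategy space and cooperative in another.
3. The change of projection matters. GA-SPP cycles in a nondegenerate 2×3 game for all sufficiently small step sizes and prediction lengths (Theorem 5).

The update rule is not new. Lazy projection is due to Zinkevich [22], and the two versions of GA-LPP are the extragradient and optimistic forms of follow-the-regularized-leader [12, 16, 19]. Section 4.1 adapts two known arguments so that they tolerate small errors: the zero-sum energy argument (see [10]) and the Łojasiewicz argument for gradient methods [1]. The link between time averages and best-response dynamics comes from [9, 14], and our limit-set argument follows [3]. The new ingredients are the class of locally proportional games, a Lyapunov function for that class, the passage from averages to iterates, and the counterexample.

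### Notation

- $\Delta_d$ is the probability simplex in $\mathbb R^d$. A vector is *tangent* if its entries sum to zero.
- $X\equiv X'$ means that $X-X'$ is a multiple of the all-ones vector $\mathbf 1$.
- $R_j$ is the $j$-th column of a matrix $R$.
- $K$ and $c$ are positive constants, independent of the iteration index, that may change between lines.

## 2 Gradient Ascent

### 2.1 Normal-Form Games

A game is a pair $R,C\in\mathbb R^{m\times n}$. At $z=(x,y)\in\Delta_m\times\Delta_n$, the row agent earns $x^TRy$ and the column agent earns $x^TCy$. Their gradients form the linear map
$$v(z)=(Ry,\;C^Tx).$$

Put $\phi(x)=\max_jx^TC_j$, and let $B(x)$ be the set of maximizing columns. Note that $B(x)\subseteq B(\xi)$ for all $x$ near $\xi$. A pair is a Nash equilibrium if each strategy is supported on best replies to the other. A game is *nondegenerate* if no strategy with support size $s$ has more than $s$ pure best replies.

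### 2.2 Greedy and Lazy Projection in Iterated Games

GA-SPP drops the last coordinate of each strategy. Let $\omega$ be the resulting pair, $g(\omega)$ the gradient in these coordinates, and $\Pi$ the Euclidean projection onto the valid pairs. The update is
$$\bar\omega_k=\Pi[\omega_k+\gamma_kg(\omega_k)],\qquad \omega_{k+1}=\Pi[\omega_k+\eta g(\bar\omega_k)].\tag{1}$$
It stops if $\bar\omega_k=\omega_k$, and otherwise may shrink $\gamma_k$.

This projection is greedy: the part of a step that leaves the simplex is lost. A lazy agent instead accumulates its gradients in a score vector $X$ and plays
$$Q(X)=\arg\max_{x\in\Delta}\{X^Tx-h(x)\}.$$
Each agent may use either of the following regularizers. Each comes with a norm on tangent vectors and a local seminorm $|\cdot|_x$ on gradients.

- **Quadratic.** Here $h(x)=\frac12x^TSx$, with $S$ symmetric and positive definite on tangent vectors, and $\|u\|^2=u^TSu$. The seminorm $|g|_x$ is the maximum of $g^Tu$ over tangent $u$ with $\|u\|\le1$ and $\operatorname{supp}u\subseteq\operatorname{supp}x$. The choice $S=\operatorname{diag}(1,\dots,1,0)$ gives the projection in (1).
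- **Entropic.** Here $h(x)=\sum_ix_i\log x_i$, the norm is $\ell_1$, and $|g|_x$ is the standard deviation of $g$ under $x$. The map $Q$ is the softmax.

The Fenchel coupling is $F(p,X)=h(p)-X^Tp+\max_{x\in\Delta}\{X^Tx-h(x)\}$. We collect some standard facts.

**Lemma 1.** *Let $x=Q(X)$, $x'=Q(X')$ and $p\in\Delta$.*

*(a) $Q$ is Lipschitz and respects $\equiv$. Also $F(p,X)\ge\frac12\|p-x\|^2$ and $(X-X')^T(x-x')\ge\|x-x'\|^2$.*

*(b) $F(p,X')=F(p,X)-F(x',X)+(X'-X)^T(x'-p)$.*

*(c) $x_i\le Ke^{X_i-\max X}$, and $F(p,X)\ge\sum_ip_i(\max X-X_i)-K$. In the quadratic case, $x_i=0$ once $\max X-X_i>K$.*

*(d) If $Q(X_k)\to p$, then $F(p,X_k)\to0$.*

*(e) The path $x(t)=Q(X+tg)$ satisfies $g^T\dot x(t)=|g|_{x(t)}^2$ for almost every $t$.*

*Proof.* Part (a) follows from the 1-strong convexity of $h$, and (b) from expanding the definition. The bound on $F$ in (c) holds because $h$ is bounded.

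For entropy, the rest follows from the softmax formula and $F(p,X)=\mathrm{KL}(p\|x)$.

For quadratic $h$, optimality says that $X-Sx$ attains its maximum at every index in $\operatorname{supp}x$. This gives (c). It also gives $F(p,X)=\frac12\|p-x\|^2$ when $\operatorname{supp}p\subseteq\operatorname{supp}x$, and hence (d). Finally, $x(t)$ is piecewise affine, and on each open piece $g-S\dot x$ is constant on the support. Thus $g^T\dot x=\|\dot x\|^2=|g|_x^2$. ∎

## 3 Gradient Ascent with Lazy Policy Prediction (GA-LPP)

GA-LPP keeps the prediction and update steps of (1) but applies them to the scores $Z=(X,Y)$. There is no shrinking step.

> **Algorithm 1.** Choose any $Z_0$ and put $z_0=Q(Z_0)$. For $k=0,1,\dots$:
>
> 1. Predict: $\bar Z_k=Z_k+\eta v(u_k)$ and $\bar z_k=Q(\bar Z_k)$.
> 2. Update: $Z_{k+1}=Z_k+\eta v(\bar z_k)$ and $z_{k+1}=Q(Z_{k+1})$.
>
> The *look-ahead version* uses $u_k=z_k$. The *optimistic version* uses $u_k=\bar z_{k-1}$, with $\bar z_{-1}=z_0$.

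In the optimistic version, the agents play $\bar z_k$ and observe only their own gradients. With entropy, this is optimistic multiplicative weights.

Let $L_r$ and $L_c$ be the maxima of $p^TRq$ and $p^TCq$ over tangent $p,q$ of norm at most one. We assume the following for GA-LPP throughout.

**Condition 1.** $\eta>0$ and $\kappa:=\eta\sqrt{L_rL_c}<1/3$.

For two entropic agents with payoff ranges $\delta_r,\delta_c$, we have $L_r\le\delta_r/2$ and $L_c\le\delta_c/2$. So $\eta^2\delta_r\delta_c<4/9$ suffices in every dimension. Unequal step sizes are covered by rescaling $C$.

We tie the prediction length to the step size. Some link is necessary, since for $\gamma_k\le\eta/2$ the equilibrium of matching pennies repels (1). Our proofs use no result from [18].

### 3.1 Analysis of GA-LPP

Define the averages $\hat z_k=(\hat x_k,\hat y_k)=\frac1k\sum_{i<k}\bar z_i$. Lazy updating gives
$$Z_k=Z_0+k\eta\,v(\hat z_k).\tag{2}$$

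Let $J$ be a set of columns. A set of indices is *$J$-confined* if there are $K$ and $\rho\in(0,1)$ such that, for each $k$ in the set, the strategies $y_k,y_{k+1},\bar y_{k-1},\bar y_k$ put mass at most $K\rho^k$ outside $J$.

**Lemma 2.** *Let $N\subseteq\Delta_m$ be compact, with $B(x)\subseteq J$ for all $x\in N$. Then $\{k:\hat x_k\in N\}$ is $J$-confined. The same holds with the agents exchanged.*

*Proof.* By compactness, $\phi(x)-x^TC_j\ge c$ for $x\in N$ and $j\notin J$. By (2), the scores of all four strategies lie within a bounded distance of $k\eta C^T\hat x_k$. Apply Lemma 1(c). ∎

**Proposition 1.** *In any game, if $\bar z_k\to z^*$, then $z^*$ is a Nash equilibrium.*

*Proof.* The averages also tend to $z^*$. Lemma 2, applied to a small neighborhood of $x^*$, shows that $y^*$ is supported on $B(x^*)$. The argument for $x^*$ is symmetric. ∎

## 4 Convergence of GA-LPP

We say that GA-LPP *converges* if $z_k$ and $\bar z_k$ have a common limit. By Proposition 1, that limit is a Nash equilibrium. All theorems in this section hold for both versions and every $Z_0$.

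### 4.1 m×n Proportional Games

**Definition 1.** A set $J$ of columns is *proportional*, with ratio $\lambda\in\mathbb R$, if there is $r\in\mathbb R^m$ such that
$$R_j\equiv\lambda C_j+r\qquad\text{for all }j\in J.$$
A game is proportional if the set of all its columns is.

The three classes of [18] are proportional.

- Positive semi-definiteness says that $(x-x')^T(R+C)(y-y')\ge0$ for all strategies. Exchanging $y$ and $y'$ forces equality, so $\lambda=-1$.
- Their 2×n condition, written $u_r+\delta u_c=0$ in [18], is the case $\lambda=-\delta$.
- A 2×2 game is proportional if $C_1\not\equiv C_2$. Otherwise it is proportional with $\lambda=0$ after exchanging the agents.

Weighted potential games are the case $\lambda>0$.

**Theorem 1.** *In every proportional game, GA-LPP converges to a Nash equilibrium.*

We prove a stronger statement, which the later sections need.

**Proposition 2.** *In any game, if $J$ is proportional and the set of all large indices is $J$-confined, then GA-LPP converges.*

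We first derive two one-step inequalities. Suppose $\lambda\ne0$, and put $M=\lambda C+r\mathbf 1^T$ and $\Phi(z)=x^TMy$. Give the column agent weight $|\lambda|$:
$$\langle Z,z\rangle=X^Tx+|\lambda|Y^Ty,\qquad \|(p,q)\|^2=\|p\|^2+|\lambda|\|q\|^2,$$
$$\mathcal F(z,Z)=F(x,X)+|\lambda|F(y,Y).$$
Define nonnegative numbers
$$a_k=\|\bar z_k-z_k\|,\qquad b_k=\|z_{k+1}-\bar z_k\|,\qquad D_k=\sqrt{\eta\langle v(\bar z_k),z_{k+1}-z_k\rangle}.$$
Lemma 1(a) gives $\|z_{k+1}-z_k\|\le D_k$, so $a_k\le D_k+b_k$. In both versions, $\|\bar z_k-u_k\|\le a_k+b_{k-1}$.

**Lemma 3.** *Let $J$ be proportional with $\lambda\ne0$, and let $k$ range over a $J$-confined set. Put*
$$E_k(z)=\mathcal F(z,Z_k)+\tfrac\kappa2b_{k-1}^2,\qquad \Psi_k=\eta\Phi(z_k)-\tfrac\kappa2b_{k-1}^2.$$
*If $\lambda<0$, then for every strategy pair $z=(x,y)$,*
$$E_{k+1}(z)\le E_k(z)+\eta(\bar x_k^TMy-x^TM\bar y_k)-\tfrac{1-3\kappa}2(a_k^2+b_k^2)+O(\rho^k).\tag{3}$$
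*If $\lambda>0$, then*
$$\Psi_{k+1}\ge\Psi_k+(1-3\kappa)(D_k^2+b_k^2)-O(\rho^k).\tag{4}$$

*Proof.* Let $L$ be the norm of the form $p^TCq$ on tangent vectors with $q$ supported on $J$. On these vectors $p^TRq=\lambda p^TCq$. Hence $L\le L_c$ and $|\lambda|L\le L_r$. For two such pairs $d=(p,q)$ and $d'=(p',q')$,
$$|\langle v(d),d'\rangle|\le|\lambda|L\big(\|p'\|\|q\|+\|p\|\|q'\|\big)\le\sqrt{L_rL_c}\,\|d\|\|d'\|.$$
By confinement, if $d,d'$ are differences among $z_k,z_{k+1},\bar z_{k-1},\bar z_k$, then
$$\eta|\langle v(d),d'\rangle|\le\kappa\|d\|\|d'\|+O(\rho^k).\tag{5}$$

*Suppose $\lambda<0$.* Apply Lemma 1(b) to the triples $(z,Z_k,Z_{k+1})$ and $(z_{k+1},Z_k,\bar Z_k)$, and add:
$$\begin{aligned}\mathcal F(z,Z_{k+1})-\mathcal F(z,Z_k)={}&\eta\langle v(\bar z_k),\bar z_k-z\rangle+\eta\langle v(\bar z_k-u_k),z_{k+1}-\bar z_k\rangle\\&-\mathcal F(z_{k+1},\bar Z_k)-\mathcal F(\bar z_k,Z_k).\end{aligned}$$
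We have $R\bar y_k\equiv M\bar y_k+O(\rho^k)$ and $|\lambda|C^T\bar x_k\equiv-M^T\bar x_k$. So the first term is $\eta(\bar x_k^TMy-x^TM\bar y_k)+O(\rho^k)$. By (5), the second is at most $\frac\kappa2(a_k^2+b_{k-1}^2)+\kappa b_k^2+O(\rho^k)$. The last two sum to at most $-\frac12(a_k^2+b_k^2)$. This proves (3).

*Suppose $\lambda>0$.* Since $\Phi$ is quadratic,
$$\Phi(z_{k+1})-\Phi(z_k)=\big\langle v\big(\tfrac{z_k+z_{k+1}}2\big),z_{k+1}-z_k\big\rangle+O(\rho^k).$$
Replace the midpoint by $\bar z_k$ and use (5):
$$\eta\Phi(z_{k+1})-\eta\Phi(z_k)\ge D_k^2-\kappa(\tfrac12D_k+b_k)D_k-O(\rho^k).$$
Lemma 1(a), applied to $Z_{k+1}$ and $\bar Z_k$, together with (5) gives
$$0\ge b_k^2-\kappa(D_k+b_k+b_{k-1})b_k-O(\rho^k).$$
Add the last two inequalities and use $2st\le s^2+t^2$. The right side is at least
$$(1-\tfrac32\kappa)D_k^2+(1-\tfrac52\kappa)b_k^2-\tfrac\kappa2b_{k-1}^2-O(\rho^k),$$
which proves (4). ∎

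*Proof of Proposition 2.* There are three cases.

**Case 1: $\lambda=0$.** Summing the geometrically small errors gives $X_k\equiv X_\infty+k\eta r+O(\rho^k)$ for some $X_\infty$. Also $\bar X_k\equiv X_{k+1}+O(\rho^k)$.

A sequence of the form $Q(X_\infty+k\eta r)$ converges geometrically. For entropy this follows from the softmax formula. For quadratic $h$, the sequence is eventually supported on $\arg\max r$ and is then constant.

Thus $x_k$ and $\bar x_k$ converge geometrically to one point $x^*$. The same argument now applies to the column agent, with $C^Tx^*$ in place of $r$.

**Case 2: $\lambda<0$.** Consider the zero-sum game $M$ restricted to the columns $J$, and let $V$ be its value. By strict complementarity [7], it has an equilibrium $z^\circ$ in which every unused action is strictly suboptimal. Let $I_0,J_0$ be its supports, and let $\mu_k$ be the total mass of $\bar z_k$ outside them. Then
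$$\bar x_k^TMy^\circ-x^{\circ T}M\bar y_k\le-c\mu_k+O(\rho^k).$$
By (3), $E_k(z^\circ)$ is bounded and $\sum_k(\mu_k+a_k^2+b_k^2)<\infty$. By Lemma 1(c), score differences within $I_0$ and within $J_0$ stay bounded.

Let $z_{k_l}\to z^*$ be a convergent subsequence. Its limit is supported on $I_0$ and $J_0$. Since $a_k,b_k\to0$, for each fixed $T$ we have
$$Z_{k_l+T}-Z_{k_l}\to T\eta\,v(z^*).$$
The bound on score differences does not depend on $T$. Hence $Ry^*$ is constant on $I_0$ and $C^Tx^*$ is constant on $J_0$. The same holds for $My^*$ and $M^Tx^*$. Averaging against $z^\circ$ shows that both of these constants equal $V$.

It follows that $\bar x_k^TMy^*-x^{*T}M\bar y_k=O(\mu_k)$, which is summable. By (3), $E_k(z^*)$ converges. By Lemma 1(d), it tends to zero along $k_l$. Therefore $z_k\to z^*$, and $\bar z_k\to z^*$ because $a_k\to0$.

**Case 3: $\lambda>0$.** Put $s_k=(D_k^2+b_k^2+\rho^k)^{1/2}$. By (4), for a large constant $K'$ the bounded sequence $\Psi_k-K'\rho^k$ increases by at least $cs_k^2$ at step $k$. Write its limit as $\eta\ell$, and put $\Gamma_k=\eta\ell-\Psi_k+K'\rho^k$. Then
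$$\Gamma_k>0,\qquad\Gamma_k-\Gamma_{k+1}\ge cs_k^2,\qquad s_k\to0,\qquad\Phi(z_k)\to\ell.$$

The Łojasiewicz inequality [13] states that a real analytic function $f$ satisfies $|f-f(a)|^\theta\le K\|\nabla f\|$ near any point $a$, for some $K$ and $\theta\in[\frac12,1)$. It gives such constants for which
$$|\Phi(z)-\ell|^\theta\le K\big(|\nabla_x\Phi(z)|_x+|\nabla_y\Phi(z)|_y\big)\tag{6}$$
whenever $|\Phi(z)-\ell|$ is small enough. To see this for a quadratic agent, work in the affine hull of each of its finitely many faces. For an entropic agent, substitute $x_i=t_i^2$ with $t$ on the unit sphere, where the gradient has length $2|\nabla_x\Phi|_x$. In each case, cover the compact level set $\{\Phi=\ell\}$ by finitely many neighborhoods and take the largest exponent.

Now consider $z(t)=Q(Z_k+t\eta v(\bar z_k))$ for $0\le t\le1$. By Lemma 1(e), the function $\eta\langle v(\bar z_k),z(t)-z_k\rangle$ is nondecreasing from $0$ to
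$$D_k^2=\eta^2\int_0^1\big(|R\bar y_k|^2_{x(t)}+\lambda|C^T\bar x_k|^2_{y(t)}\big)\,dt.$$
Choose $z'=z(t)$ where the integrand is at most its mean. Lemma 1(a) gives $\|z'-z_k\|\le D_k$. So $z'$, $\bar z_k$ and $z_{k+1}$ are within $O(s_k)$ of each other. Consequently the right side of (6) at $z'$ is $O(s_k)$, and
$$\Phi(z_{k+1})-\Phi(z')=\langle v(\bar z_k),z_{k+1}-z'\rangle+O(s_k^2)=O(s_k^2).$$
Since $1/\theta\le2$, inequality (6) yields $\Gamma_{k+1}^\theta\le Ks_k$ for large $k$. By concavity,
$$\Gamma_k^{1-\theta}-\Gamma_{k+1}^{1-\theta}\ge(1-\theta)\frac{\Gamma_k-\Gamma_{k+1}}{\Gamma_k^\theta}\ge c\,\frac{s_k^2}{s_{k-1}}\ge c(2s_k-s_{k-1}).$$
Summing gives $\sum_ks_k<\infty$. Hence $z_k$ converges, and $\bar z_k$ has the same limit. ∎

Theorem 1 follows by taking $J$ to be the set of all columns.

### 4.2 m×n Locally Proportional Games

We now require proportionality only among columns that are best replies at the same time.

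**Definition 2.** A game is *locally proportional* if $B(x)$ is proportional for every $x\in\Delta_m$. The ratio, including its sign, may depend on $x$. A strategy $x$ is *critical* if some strategy $y$ supported on $B(x)$ makes $Ry$ constant on $\operatorname{supp}x$.

For example, suppose that row $i$ affects the interaction only through a level $t_i$:
$$r_{ij}=t_if_j+r_i,\qquad c_{ij}=t_ig_j+c_j.$$
This game is locally proportional whenever the lines $t\mapsto g_jt+c_j$ are distinct and no three meet on their upper envelope.

**Theorem 2.** *In a locally proportional game with finitely many critical strategies, GA-LPP converges to a Nash equilibrium.*

The finiteness assumption is generic, as we show after Lemma 4. The proof first establishes that $\hat x_k$ converges and then applies Proposition 2. Its starting point is that the row agent's gradient against a best reply has a potential.

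**Lemma 4.** *In a locally proportional game there is a Lipschitz function $A:\Delta_m\to\mathbb R$ such that*
$$A(x')-A(x)=(x'-x)^TR_j\qquad\text{whenever }j\in B(x)\cap B(x').\tag{7}$$
*Near each $\xi$, it equals $\lambda\phi(x)+r^Tx$ plus a constant, where $\lambda,r$ belong to $B(\xi)$. The set $\mathcal C$ of critical strategies is closed, and $A(\mathcal C)$ is finite.*

*Proof.* For each $\xi$, choose a relatively open ball $N_\xi$ on which $B(x)\subseteq B(\xi)$. The function $A_\xi(x)=\lambda\phi(x)+r^Tx$ satisfies (7) on $N_\xi$.

Every segment splits into finitely many closed subsegments, each having a common best reply. Hence $A_\xi-A_{\xi'}$ is constant on the convex set $N_\xi\cap N_{\xi'}$. The simplex is simply connected, so after adding constants these local functions patch to a function $A$. Best-reply regions are convex, so (7) holds globally. It also shows that $A$ is Lipschitz.

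Call a pair $(I,J)$ of nonempty row and column sets *balanced* if some $y$ supported on $J$ makes $Ry$ constant on $I$. Then $\mathcal C$ is the union, over balanced pairs, of the polytopes
$$P_{IJ}=\{x:\operatorname{supp}x\subseteq I,\ J\subseteq B(x)\}.$$
For $x,x'$ in such a polytope, averaging (7) over $y$ gives $A(x')-A(x)=(x'-x)^TRy=0$. ∎

*Remark.* Adding a vector $t$ to every column of $R$ preserves local proportionality and the polytopes $P_{IJ}$. For each $P_{IJ}$ with more than one point, fix distinct $x,x'$ in it and some $j\in J$. The pair can be balanced only if $(x'-x)^T(R_j+t)=0$. So $\mathcal C$ is finite for all $t$ outside finitely many hyperplanes.

**Lemma 5.** *In a locally proportional game, the limit points of $\hat x_k$ form a connected subset of $\mathcal C$.*

*Proof.* Connectedness follows from $\hat x_{k+1}-\hat x_k\to0$. We pass to logarithmic time by setting
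$$\zeta(\tau)=e^{-\tau}\int_0^{e^\tau}\bar z_{\lfloor t\rfloor}\,dt.$$
Then $\zeta$ is Lipschitz, $\zeta(\log k)=\hat z_k$, and $\zeta+\dot\zeta=\bar z_{\lfloor e^\tau\rfloor}$ almost everywhere.

*Limit curves.* Given $\tau_l\to\infty$, a subsequence of $\zeta(\tau_l+\cdot)$ converges uniformly on $[0,1]$ to a Lipschitz curve $(p,q)$, and the derivatives converge weakly. Thus $(x,y):=(p+\dot p,\,q+\dot q)$ is a strategy pair almost everywhere.

If $j\notin B(p(\tau))$, Lemma 2 shows that the weight on $j$ tends to zero uniformly near time $\tau$. So $y$ is a best reply to $p$ almost everywhere. Likewise, $x$ is a best reply to $q$ almost everywhere.

*A Lyapunov function.* Define
$$G(p,q)=\max_i(Rq)_i-p^TRq\ge0,\qquad W(p,q)=G(p,q)-A(p).$$
At almost every time, a maximum of finitely many Lipschitz functions has the same derivative as each function attaining it. Along a limit curve, this fact and the local form of $A$ give
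$$\tfrac d{d\tau}\max_i(Rq)_i=x^TR\dot q,\qquad \tfrac d{d\tau}A(p)=\dot p^TRy.$$
Also $G=(x-p)^TRq=\dot p^TRq$. Therefore
$$\dot G=\dot p^TR\dot q-G,\qquad \dot A=\dot p^TR\dot q+G,\qquad \dot W=-2G.\tag{8}$$

Suppose $W$ is constant on a time interval, so that $G=0$ there. Every subinterval contains a smaller one on which $p$ has a constant support $I$: take a neighborhood of a time with largest support. On it, the entries of $Rq$ indexed by $I$ are equal. The same is then true of $R\dot q$, and hence of $Ry$, almost everywhere. So $p$ is critical at a dense set of times. Since $\mathcal C$ is closed, $p\in\mathcal C$ throughout the interval, and the value of $W$ lies in the finite set $-A(\mathcal C)$.

*Convergence of $W(\zeta(\tau))$.* Suppose its lower and upper limits differ. Choose $\ell_1<\ell_2$ strictly between them with $\ell_1\notin-A(\mathcal C)$. In each upcrossing from $\ell_1$ to $\ell_2$, take the last time $\tau_l$ at level $\ell_1$. By Lipschitz continuity, $W\ge\ell_1$ on $[\tau_l,\tau_l+\epsilon]$ for a fixed $\epsilon\in(0,1]$.

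A corresponding limit curve starts at level $\ell_1$ and does not go below it on $[0,\epsilon]$. By (8), $W$ is constant there. This gives $\ell_1\in-A(\mathcal C)$, a contradiction.

Thus $W$ is constant on every limit curve, so $p(0)\in\mathcal C$. Every limit point of $\hat x_k$ arises as such a $p(0)$. ∎

*Proof of Theorem 2.* By Lemma 5, $\hat x_k$ converges to some $\xi$. By Lemma 2, the large indices are $B(\xi)$-confined. Proposition 2 applies. ∎

### 4.3 2×n General-Sum Games

To *prune* a game, the column agent keeps a minimal set of columns with the same upper envelope $\phi$. This is done once and uses only its own payoffs. Since $\phi$ is unchanged, an equilibrium of the pruned game is an equilibrium of the original game.

**Theorem 3.** *In every 2×n game, GA-LPP run after pruning converges to a Nash equilibrium of the original game. Pruning is unnecessary if the game is locally proportional, and in particular if it is nondegenerate.*

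Identify a row strategy with the probability $\alpha$ of its first row. Put $f_j=r_{1j}-r_{2j}$ and $g_j=c_{1j}-c_{2j}$. The payoff of column $j$ is a line in $\alpha$ with slope $g_j$. A set of columns is proportional exactly when $f_j$ is an affine function of $g_j$ on it.

*Proof.* After pruning, no two lines coincide. No three meet on the envelope, since the one of middle slope would be redundant.

In a nondegenerate game there are no triple ties either. Nor can two coinciding lines touch the envelope, since an endpoint of their best-reply interval would violate nondegeneracy.

In both situations, $B(\alpha)$ consists of one column, or of two columns with different slopes. So the game is locally proportional. By Lemma 6 below, $\hat x_k$ converges. Lemma 2 and Proposition 2 complete the proof. ∎

It remains to handle games with a whole interval of critical strategies. The average could then travel back and forth across the interval. We show that each reversal costs a fixed amount of energy.

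**Lemma 6.** *In a locally proportional 2×n game, $\hat\alpha_k$ converges.*

*Proof.* Otherwise, by Lemmas 4 and 5, its limit set is an interval $[\xi_-,\xi_+]$ with $\xi_-<\xi_+$, on which $A$ is constant.

Let $\xi_-<\alpha<\xi_+$. The columns of least and greatest slope in $B(\alpha)$ remain best replies just to the left and right of $\alpha$, respectively. By (7), they have $f_j=0$. By proportionality, $f_j=0$ for all $j\in B(\alpha)$.

Fix $0<\epsilon<(\xi_+-\xi_-)/5$ such that $B(\alpha)\subseteq B(\xi_\pm)$ when $|\alpha-\xi_\pm|\le2\epsilon$. Put $P_k=X_{k,1}-X_{k,2}$. Then $P_{k+1}-P_k=\eta f^T\bar y_k$, and $\alpha_k=\sigma(P_k)$ for a nondecreasing Lipschitz function $\sigma$.

*Crossings.* A *visit* is a maximal run of indices with $\hat\alpha_k\in[\xi_-+\epsilon,\xi_+-\epsilon]$. Every visit is finite. During visits, Lemma 2 bounds the mass on columns with $f_j\ne0$ by $O(\rho^k)$. So on a visit starting at $k_0$,
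$$P_k=P_{k_0}+o(1),\qquad\bar\alpha_k=\sigma(P_{k_0})+o(1),$$
$$\hat\alpha_k=\tfrac{k_0}k\hat\alpha_{k_0}+\big(1-\tfrac{k_0}k\big)\sigma(P_{k_0})+o(1).\tag{9}$$
The errors tend to zero uniformly over the visit as $k_0\to\infty$.

By (9), $\hat\alpha_k$ is monotone on a visit up to an error $o(1)$. A late visit that reaches $[\xi_-+2\epsilon,\xi_+-2\epsilon]$ must therefore enter at one end and leave at the other. Call such a visit a *crossing*. There are infinitely many crossings, alternately upward and downward.

Equation (9) gives $\sigma(P_k)\ge\xi_+-\epsilon-o(1)$ on upward crossings, and $\sigma(P_k)\le\xi_-+\epsilon+o(1)$ on downward ones. Let $k$ be the last index of a late upward crossing, and let $k'$ be the first index of the next crossing. Since $\sigma$ is nondecreasing and Lipschitz, there is a fixed $c_0>0$ with
$$P_{k'}\le P_k-c_0.\tag{10}$$

*Reversals.* From $k$ to $k'$, the average stays within $2\epsilon$ of $\xi_+$. These indices are therefore $J$-confined for $J=B(\xi_+)$, with the same constants for all reversals.

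Let $J^-$ be the columns of $J$ with the least slope $g_-$. They are the best replies on $[\xi_+-2\epsilon,\xi_+)$, so $f_j=0$ on $J^-$. Hence $f_j=\lambda(g_j-g_-)$ on $J$. If $\lambda\ge0$, then $P_{k'}\ge P_k-o(1)$, contrary to (10). So $\lambda<0$.

The columns $C_j$ with $j\in J^-$ are identical, so their score differences never change. Let $y^\circ$ maximize $Y_0^Ty-h(y)$ over strategies supported on $J^-$. By Lemmas 1(c) and 2, both $y_k$ and $\bar y_{k-1}$ tend to $y^\circ$ as $k$ runs through the ends of upward crossings. Also $\alpha_k-\bar\alpha_{k-1}\to0$ along these indices. With $z^\circ=(\xi_+,y^\circ)$, Lemma 1(d) gives
$$E_k(z^\circ)=F(\xi_+,X_k)+o(1).$$

The two entries of $My^\circ$ are equal, and all columns of $M$ in $J$ have the same value against $\xi_+$. So for $z=z^\circ$, the payoff term in (3) at index $i$ is $O(\rho^i)$. Summing (3) from $k$ to $k'-1$ gives
$$F(\xi_+,X_{k'})\le F(\xi_+,X_k)+o(1).$$
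Let $\xi_0=(\xi_-+\xi_+)/2$. The difference $F(\xi_0,X)-F(\xi_+,X)$ equals $(\xi_+-\xi_0)(X_1-X_2)$ plus a constant. By (10),
$$F(\xi_0,X_{k'})\le F(\xi_0,X_k)-c_0(\xi_+-\xi_0)+o(1).$$

Exchanging the rows gives a fixed loss at each lower reversal too. During a crossing, $F(\xi_0,X_k)$ changes by $o(1)$, because it is a Lipschitz function of $P_k$. So it eventually becomes negative, contradicting Lemma 1(a). ∎

### 4.4 Rate of Convergence

**Theorem 4.** *In a nondegenerate locally proportional game, every convergent run of GA-LPP converges geometrically. In particular, this holds for every run in a nondegenerate 2×n game.*

The constants depend on the game and the start. For obstacles to uniform rates, see [5].

*Proof.* Let $z^*$ be the limit, with supports $I,J$. By nondegeneracy, $|I|=|J|$ and the supports are exactly the best-reply sets. By Lemma 2, the mass outside them is $O(\rho^k)$. If $|I|=1$, we are done.

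Otherwise, let $R_0=\lambda C_0$ and $C_0$ be the payoff forms on the tangent spaces of the two faces. Both are nonsingular. Indeed, moving a strategy along a kernel vector until its support shrinks or a new best reply appears would violate nondegeneracy.

Restrict the scores to $I,J$, modulo constants. The choice maps of the two faces reproduce the iterates up to $O(\rho^k)$. They have smooth inverses near $z^*$, so the restricted scores converge. Let $e_k,\bar e_k$ be the deviations of $Z_k,\bar Z_k$ from the limit. Let $H_r,H_c$ be the positive definite derivatives of the choice maps there, and put
$$N=\eta\begin{pmatrix}0&R_0H_c\\C_0^TH_r&0\end{pmatrix}.$$
The first diagonal block of $N^2$ is $\eta^2\lambda(C_0H_cC_0^T)H_r$, a nonzero multiple of a product of two positive definite matrices. The second block has the same spectrum. So every eigenvalue $\nu$ of $N$ is nonzero, and is real or purely imaginary. Lemma 1(a) gives $|\nu|\le\kappa<1/3$.

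Up to higher-order terms and $O(\rho^k)$, the two versions satisfy, respectively,
$$e_{k+1}=e_k+Ne_k+N^2e_k,\qquad \bar e_{k+1}=\bar e_k+2N\bar e_k-N\bar e_{k-1}.$$
Their multipliers are $1+\nu+\nu^2$ and $\frac12\big(1+2\nu\pm\sqrt{1+4\nu^2}\big)$. For real $\nu$ in our range, these are real and different from $\pm1$. For $\nu=it$, their squared moduli are $1-t^2+t^4$ and $\frac12\big(1\pm\sqrt{1-4t^2}\big)$, all below one.

Append $\rho^{k/2}$ to the state as one more coordinate. We obtain a nonzero sequence $w_k\to0$ with $w_{k+1}=Tw_k+o(|w_k|)$, where $T$ has no eigenvalue of modulus one. Choose a norm in which $T$ contracts its stable subspace and expands its unstable subspace. If the unstable component of $w_k$ were at least as large as the stable one at a late step, it would remain so and grow geometrically. This is impossible, so the stable component dominates and decays geometrically. ∎

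## 5 Analysis of Example Games

### 5.1 A 2×3 Game in Which GA-SPP Cycles

Consider
$$R=\begin{bmatrix}4&-1&1\\0&0&0\end{bmatrix},\qquad C=\begin{bmatrix}2+\epsilon&4&0\\-2+\epsilon&-4&0\end{bmatrix}.$$
For small $\epsilon>0$, this game is nondegenerate and pruning removes nothing. Its only equilibrium is $\alpha=\frac12+\frac\epsilon4$, $y=(\frac15,\frac45,0)$. GA-LPP converges to it geometrically.

**Theorem 5.** *There is $\epsilon_0>0$ with the following property. If $0<\epsilon,\eta,\gamma_0\le\epsilon_0$, then GA-SPP started within $\epsilon_0$ of $\alpha=\frac58$, $y=(0,1,0)$ does not converge, however its prediction length shrinks.*

*Proof.* Put $w=4\alpha-2$ and $\beta=(y_1,y_2)$. The row gradient in (1) is $1+3\beta_1-2\beta_2$, and the column gradient is $(w+\epsilon,2w)$.

For $\epsilon=0$, we exhibit a closed curve satisfying
$$\dot w=4(1+3\beta_1-2\beta_2),\qquad\dot\beta=(w,2w)-\mathbf n,$$
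where $\mathbf n$ lies in the outward normal cone of the strategy triangle at $\beta$. It has four legs, each checked by differentiation.

| Leg | $\beta$ | $w$ | Range | $\mathbf n$ |
|---|---|---|---|---|
| 1 | $(0,1)$ | $\dot w=-4$ | $w$ from $2/\sqrt3$ to $0$ | $(w,2w)$ |
| 2 | $(0,\frac{1+\cos4t}2)$ | $-\sin4t$ | $0\le t\le\pi/4$ | $(w,0)$ |
| 3 | $(1-\cos2t)(1,2)$ | $2\sin2t$ | from $t=0$ until $\cos2t=\frac23$ | $0$ |
| 4 | $(\frac13-\frac s2,\frac23+\frac s2)$ | $\sqrt{\frac{20}9+\frac{16}3s-10s^2}$ | $0\le s\le\frac23$, with $\dot s=w$ | $\frac32(w,w)$ |

On leg 4, $\frac43\le w^2\le\frac{44}{15}$. So the period is finite, and $|w|<2$ throughout, which keeps $\alpha$ interior.

Write the curve as $\omega(t)$ in the coordinates $(\alpha,\beta)$, starting on leg 1 at $w=\frac12$. Let $g_0$ be the gradient for $\epsilon=0$. If $[t,t+\eta]$ lies in one leg, the integral of $\mathbf n$ over it is normal at the endpoint. Hence
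$$\Pi[\omega(t)+\eta g_0(\omega(t))]=\omega(t+\eta)+O(\eta^2).$$
On the at most four steps per period that change legs, the error is $O(\eta)$.

A GA-SPP step has the form $\Pi[\omega_k+\eta g_0(\omega_k)+O(\eta(\gamma_0+\epsilon))]$. Since $\Pi$ is nonexpansive, the discrete Gronwall inequality shows that the iterates stay within $O(\epsilon_0)$ of $\omega(k\eta)$ for one period.

It remains to show that errors do not build up from one period to the next. Let $e=(0,1)$. After the curve returns to leg 1, $w$ takes $1/(16\eta)+O(1)$ steps to fall from $1$ to $\frac34$. During these steps, the gradient $d$ used by the column agent is close to $(w,2w)$. So for an absolute constant $c>0$,
$$d^T(\beta'-e)\le-c\|\beta'-e\|\qquad\text{for every valid }\beta'.$$
For the next iterate $\beta'$, the projection inequality gives
$$\|\beta'-e\|^2\le(\beta+\eta d-e)^T(\beta'-e)\le\big(\|\beta-e\|-c\eta\big)\|\beta'-e\|.$$
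The distance to $e$ therefore falls by at least $c\eta$ per step until it is zero. It starts at $O(\epsilon_0)$, so for small $\epsilon_0$ it reaches zero during these steps.

Afterwards, both $\beta$ and its prediction stay at $e$ while $w\ge\frac14$, and $w$ falls by exactly $4\eta$ per step. The iterates thus reach a state with $\beta=e$ and $|\alpha-\frac58|\le\eta\le\epsilon_0$. The argument now repeats.

So $w$ is near $-1$ and near $\frac12$ infinitely often. The stopping test never succeeds, since it holds only at a point from which (1) stays constant. ∎

### 5.2 Problem Games

Theorem 3 does not extend to all 3×3 games. Take Shapley's game, with $R$ the identity and $C$ a cyclic permutation matrix. Its only equilibrium is uniform.

For the entropic look-ahead version with small $\eta$, the update is a diffeomorphism of the scores modulo constants. At the equilibrium, the matrix $N$ of Section 4.4 has the eigenvalue $\nu=\frac\eta3e^{i\pi/3}$, and $\operatorname{Re}(1+\nu+\nu^2)>1$. By the center-stable manifold theorem, the initial scores from which the run converges form a set of measure zero.

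## 6 Conclusion

With lazy projection, policy prediction at a constant step size converges to a Nash equilibrium in the three classes studied in [18], in generic locally proportional games, and in all 2×n games, with pruning needed only in degenerate cases. With greedy projection, it already fails in a 2×3 game. We leave open whether pruning can always be omitted, and whether Theorem 2 needs its finiteness assumption when $m\ge3$.
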